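# Self-calibrated skeptical inferences in multi-label problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask how imprecise a credal set must be for its skeptical predictions to contain the Bayes-optimal one. Requiring the set to contain the true distribution ties its radius to the number of parameters. We show that, for a Gaussian estimate with any known covariance, the radius can instead be tied to the size of the answer. For every loss, the probability that the E-admissible set of a likelihood ball of radius $r$ has at most $k$ elements and misses an optimal prediction is at most $\Pr(\chi_k>r)$. For the Hamming loss, "at most $k$" improves to "fewer than $2^k$", and the bound is attained. This gives a skeptical procedure whose only parameter is the confidence level. For the Hamming and rank losses, we prove that it is instance-optimal: given $O(1/\varepsilon)$ times more data, its expected output size is $O(N^{1+\varepsilon})$, where $N$ is the best achievable by any valid set predictor, even one tuned to the true distribution. For the Hamming loss it runs in output-polynomial time, and valid predictors based on partial vectors, thresholding or maximality can be forced to return exponentially larger sets.

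**Keywords:** multi-label, cautious predictions, imprecise probabilities, E-admissibility, confidence sets

## 1. Introduction

Multi-label classification assigns to an instance a vector of $m$ binary labels. With $2^m$ possible answers and limited data, a learner often cannot tell which answer is best, and may prefer to return several. It can reject or abstain on some labels [16, 17]. It can also learn a set of distributions, called a credal set, and keep every prediction that this set does not rule out [3, 9]. This second strategy is known as skeptical inference.

Carranza Alarcón and Destercke [5] developed it for the Hamming loss. They compute the maximal predictions of any credal set with $3^m-1$ lower expectations. Their experiments suggest that credal sets respond to scarce data better than thresholds on a single distribution, and they leave other losses to future work.

Two questions lie behind that work. The first is *how imprecise the credal set should be*. In [5] the imprecision is varied over a grid, and the optimal prediction is guaranteed to be kept only when the set contains the true distribution. For a likelihood-based set with $d$ parameters, this takes a radius of order $\sqrt d$. The second is *whether skeptical inference is the right way to be cautious*, or whether another method could give the same guarantee with far fewer predictions.

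Our goal is to answer both questions when the parameter estimate is Gaussian, which is the large-sample form of regular parametric models. Our contributions are:

1. a sharp bound, for every loss, showing that a skeptical set is unlikely to be both small and wrong, whatever the numbers of labels and parameters (Theorem 1);
2. a valid procedure that reads its level of imprecision from its own output (Algorithm 1);
3. a proof that, for the Hamming and rank losses, this procedure competes with every valid set predictor at every value of the parameter (Theorem 5);
4. for the Hamming loss, an output-polynomial implementation (Proposition 7) and an exponential separation from partial vectors, thresholding and maximality (Proposition 8).

The closest results come from statistics. Gutmann and Maymin [11] and Sood [19] verify the largest, or the few largest, of several Gaussian means with no multiplicity correction. For those decision problems, their results contain the case $k=1$ of Theorem 1. Al Mohamad et al. [1] and Cox and Shi [7] test one polyhedral hypothesis, with degrees of freedom read at the projection of the estimate on that polyhedron. We read the degrees of freedom inside the credal set alone, and discard all other predictions without examining them. Zrnic and Fithian [21] also correct only for plausible alternatives, but start from a simultaneous confidence region. Kim and Ramdas [12] obtain locally minimax confidence sets for the best of several means, without assuming normality. Our benchmark is pointwise. The proof of Theorem 1 follows a plan of Klartag [13], as explained in Section 3.1.

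Section 2 fixes the notation. Section 3 treats calibration for an arbitrary loss, and Section 4 treats optimality. All proofs are in the Appendix.

## 2. Preliminaries

### 2.1. Multi-label problem

Let $\mathcal Y$ be a finite set of predictions, and let $P_\nu$, $\nu\in\mathbb R^d$, model the labels of a given instance. We assume that each $y\in\mathcal Y$ has an affine *score* $L_y(\nu)=\langle g_y,\nu\rangle+c_y$, and that the Bayes-optimal predictions under $P_\nu$ are
$$\operatorname{Opt}(\nu)=\operatorname*{arg\,min}_{y\in\mathcal Y}L_y(\nu).$$

**Example 1.** This covers the following cases.

- *Any loss $\ell$*, such as the subset, F-measure or Jaccard loss, when $P_\nu$ is affine in $\nu$. Take $L_y(\nu)=\mathbb E_{P_\nu}[\ell(y,\cdot)]$, extended affinely to $\mathbb R^d$.
- *The Hamming loss* on $\mathcal Y=\{0,1\}^m$, when $P_\nu(Y_i=1)-\frac12$ has the sign of an affine *margin* $\mu_i(\nu)=\langle a_i,\nu\rangle+b_i$. Take $L_y=-\sum_i y_i\mu_i$. This includes logistic and probit marginals, with any dependence between labels. The index $i$ may also run over all instance–label pairs of a test set.
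- *The rank loss* [6, 8], when the label probabilities are a common strictly increasing function of the margins. Here $\mathcal Y$ is the set of rankings, and $L_\pi=\sum_i\pi(i)\mu_i$, where $\pi(i)$ is the position of label $i$.

We call the last two the Hamming model and the ranking model. A *partial vector* is an element of $\{0,1,*\}^m$, identified with the set of its completions.

**Definition 1.** The *tie dimension* at $\nu$ is
$$\tau(\nu)=\dim\operatorname{span}\{g_y-g_{y'}: y,y'\in\operatorname{Opt}(\nu)\}.$$
A model is *doubling* if $|\operatorname{Opt}(\nu)|\ge 2^{\tau(\nu)}$ for all $\nu$.

**Lemma 1.** *In every model, $|\operatorname{Opt}(\nu)|\ge\tau(\nu)+1$. The Hamming and ranking models are doubling.*

### 2.2. Skeptic inferences with likelihood-based credal sets

**Representation.** The true parameter is $\theta$, and a sample of size $n$ gives an estimate $\hat\theta\sim\mathcal N(\theta,\Sigma/n)$, with $\Sigma$ known and positive definite. A linear change of parameter keeps the scores affine, so we take $\Sigma=I$. For $r>0$, the credal set is $\{P_\nu:\nu\in B_r\}$, where
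$$B_r=\{\nu:\sqrt n\,|\nu-\hat\theta|\le r\}.$$
These are the models of relative likelihood at least $e^{-r^2/2}$, a standard construction in credal classification [2]. We do not take a convex hull.

**Decision.** The *E-admissible set* and the largest tie dimension of the credal set are
$$\hat{\mathbb Y}^E_r=\bigcup_{\nu\in B_r}\operatorname{Opt}(\nu),\qquad \hat\tau_r=\max_{\nu\in B_r}\tau(\nu).$$
A prediction is *maximal* if no other prediction improves on it by a positive lower expectation. Every E-admissible prediction is maximal [20].

**Validity.** Fix $\alpha\in(0,\frac14]$. We write $\Phi$ for the standard normal distribution function, $z=\Phi^{-1}(1-\alpha)$, and $\chi_k$ for the norm of a standard Gaussian vector of $\mathbb R^k$.

**Definition 2.** A *set predictor* is a subset $\mathbb S\subseteq\mathcal Y$ computed from $\hat\theta$, possibly with randomization. It is *valid* if $\Pr_\nu(y\in\mathbb S)\ge1-\alpha$ for every $\nu$ and every $y\in\operatorname{Opt}(\nu)$.

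As in [5], the target is the optimal prediction, not the realized label vector. A set predictor need not come from a credal set.

## 3. Calibrating skeptic inferences

### 3.1. General case

When $r$ is much smaller than $\sqrt d$, the ball $B_r$ almost never contains $\theta$. Our first main result shows that its predictions can be trusted anyway, as long as it contains no high-dimensional tie.

**Theorem 1.** *For every model, every $\theta$, every $r>0$ and every integer $k\ge1$,*
$$\Pr\nolimits_\theta\big(\hat\tau_r<k\ \text{ and }\ \operatorname{Opt}(\theta)\not\subseteq\hat{\mathbb Y}^E_r\big)\le\Pr(\chi_k>r).$$
*Equality holds in the Hamming model with $m=d=k$, $\mu_i(\nu)=\nu_i$ and $\theta=0$.*

Lemma 1 turns this into a statement about the size of the answer.

**Corollary 2.** *Let $\mathbb S$ be any set predictor containing $\hat{\mathbb Y}^E_r$. In every model,*
$$\Pr\nolimits_\theta\big(|\mathbb S|\le k\ \text{ and }\ \operatorname{Opt}(\theta)\not\subseteq\mathbb S\big)\le\Pr(\chi_k>r).$$
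*In a doubling model, the same bound holds with $|\mathbb S|<2^k$ in place of $|\mathbb S|\le k$.*

In the Hamming model, this applies in particular to the maximal set of [5] and to the outer approximation of [9].

**Example 2.** Take the Hamming loss and $r=4.28$, the 95% quantile of $\chi_{10}$. The probability of returning fewer than $1024$ vectors and missing an optimal one is at most $5\%$, for all $m$ and $d$. By comparison, covering $d=1000$ parameters at the same level requires $r\approx32.8$.

Theorem 1 rests on the geometry of the set
$$T_k=\{\nu:\operatorname{Opt}(\nu)\supseteq\operatorname{Opt}(\theta)\}\ \cup\ \{\nu:\tau(\nu)\ge k\}.\tag{1}$$
The event in the theorem forces $B_r$ to miss $T_k$. Either part of $T_k$ may be far from $\hat\theta$. The next two lemmas show that their union is, in distribution, at least as close as a subspace of codimension $k$ through $\theta$.

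**Definition 3.** A closed set $T\subseteq\mathbb R^d$ is *$k$-balanced* if, for every $a\in T$ and every linear subspace $W$ with $\dim W>k$, there are nonzero vectors $v_1,\dots,v_l\in W$, $l\ge2$, such that $\sum_i v_i=0$ and each segment $[a,a+v_i]$ lies in $T$.

**Lemma 2.** *The set $T_k$ is $k$-balanced.*

**Lemma 3.** *Let $T$ be $k$-balanced, let $\theta\in T$, and let $\xi$ be a standard Gaussian vector. Then $\Pr(\operatorname{dist}(\theta+\xi,T)>r)\le\Pr(\chi_k>r)$ for all $r>0$.*

Klartag [13] proved an inequality of this form for complex-analytic sets, using Eldan's stochastic localization [10]. We borrow his plan, which is to lower the rank of the covariance while keeping the centre of the Gaussian on the set. Since $T_k$ has corners and pieces of different dimensions, we carry it out by a maximum principle instead of a stochastic process.

### 3.2. A self-calibrated procedure

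Theorem 1 suggests growing the credal set until its radius is large enough for the ties it contains. Define $q_1<q_2<\cdots$ by
$$\Pr(\chi_k>q_k)=\frac{\alpha}{k(k+1)}.$$
For $\alpha=0.05$, we have $q_1\approx2.24$ and $q_2\approx3.09$.

> **Algorithm 1: Self-calibrated E-admissible set**
>
> **Data:** the scores, $\hat\theta$, $n$ and $\alpha$.
>
> 1. Set $K=1$.
> 2. While $\hat\tau_{q_K}\ge K$, increase $K$ by one.
> 3. Return $\hat{\mathbb Y}=\hat{\mathbb Y}^E_{q_K}$.

**Corollary 3.** *In every model, Algorithm 1 stops with $K\le d+1$, and $\Pr_\theta(\operatorname{Opt}(\theta)\subseteq\hat{\mathbb Y})\ge1-\alpha$ for all $\theta$.*

This is stronger than validity, since all optimal predictions are covered at once.

**Example 3.** Take the Hamming model with $d=m$, $\mu_i(\nu)=\nu_i$, $n=1$ and $\theta_i=\ln m$. As $m\to\infty$, with probability tending to one, every $\hat\theta_i$ lies in $[\frac12\ln m,2\ln m]$. Algorithm 1 then stops at $K=1$ and returns only the optimal vector. A ball covering $\theta$ with probability $1-\alpha$ has $r^2\ge m/2$ for large $m$. It therefore contains a point where $\lfloor m/(8\ln^2m)\rfloor$ margins vanish, and yields at least $2^{\lfloor m/(8\ln^2m)\rfloor}$ predictions.

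The guarantee extends to asymptotically normal estimates, uniformly in the loss and in the number of labels.

**Proposition 4.** *Fix $d$ and $\theta$. Suppose that $\sqrt n(\hat\theta_n-\theta)$ converges in law to $\mathcal N(0,\Sigma)$, with $\Sigma$ positive definite, and that $\hat\Sigma_n\to\Sigma$ in probability. Run Algorithm 1 with $B_r=\{\nu:n(\nu-\hat\theta_n)^\top\hat\Sigma_n^{-1}(\nu-\hat\theta_n)\le r^2\}$. Then*
$$\limsup_{n\to\infty}\ \sup\ \Pr\big(\operatorname{Opt}(\theta)\not\subseteq\hat{\mathbb Y}\big)\le\alpha,$$
*where the supremum is over all finite families of affine scores.*

## 4. Optimal skeptic inference for the Hamming loss

### 4.1. Size of the predicted set

Returning all of $\mathcal Y$ is valid, so valid predictors must be compared by their size. Let
$$N^*_n(\theta)=\inf\{\mathbb E_\theta|\mathbb S|:\ \mathbb S\text{ is a valid predictor with sample size }n\}.$$
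The infimum is taken separately for each $\theta$. The competitor may thus be designed with knowledge of the true parameter, provided it stays valid everywhere. The classical argument of Pratt [18] computes this benchmark.

**Lemma 4.** *Let $C_y=\{\nu:y\in\operatorname{Opt}(\nu)\}$ and $\delta_y=\operatorname{dist}(\theta,C_y)$, with $\delta_y=\infty$ if $C_y$ is empty. Then*
$$N^*_n(\theta)=\sum_{y\in\mathcal Y}\Phi(z-\sqrt n\,\delta_y).$$

Our second main result is that one skeptical procedure nearly matches all of these competitors at once.

**Theorem 5.** *Consider a doubling model, and let $0<\varepsilon\le1$. If Algorithm 1 is run with sample size $n'\ge22n/\varepsilon$, then for every $\theta$,*
$$\mathbb E_\theta|\hat{\mathbb Y}|\le\tfrac12\big(8N^*_n(\theta)\big)^{1+\varepsilon}.$$

The algorithm does not depend on $\varepsilon$. The constants do not depend on $m$, $d$, $\alpha$ or the covariance. The next result shows that no method can dispense with the exponent, or obtain such a bound in all models.

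**Proposition 6.** *Fix $C\ge1$, and let $\mathbb S$ range over valid predictors with sample size $C$.*

1. *In the Hamming model with $m=d$ and $\mu_i(\nu)=\nu_i$, the quantity $\inf_{\mathbb S}\sup_\theta\mathbb E_\theta|\mathbb S|/N^*_1(\theta)$ tends to infinity with $d$.*
2. *There is $c>0$ such that, for all large $d$, some model has the following property. For every $\mathbb S$ there is a $\theta$ with $\mathbb E_\theta|\mathbb S|\ge e^{c\sqrt d}$ and $N^*_1(\theta)\le2d+1$.*

### 4.2. Computation

Algorithm 1 never looks beyond the ball at which it stops. Its cost can therefore be bounded by the size of its output.

**Proposition 7.** *In the Hamming model, Algorithm 1 can be implemented with at most $m(m+3)|\hat{\mathbb Y}|$ computations of the distance from $\hat\theta$ to a polyhedron with at most $m$ constraints.*

Each such computation is a convex quadratic program, solvable in polynomial time on rational data [14]. Under the conditions of Theorem 5, the expected number of programs is $O(m^2N^*_n(\theta)^{1+\varepsilon})$.

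### 4.3. Maximality and partial vectors

The usual forms of cautious multi-label prediction cannot satisfy Theorem 5, however they are calibrated.

**Proposition 8.** *For all $m\ge3$ and $n\ge1$, there is a Hamming model with $d=1$ in which Algorithm 1 returns at most $m+1$ vectors, whatever its sample size. In this model, $\mathbb E_0|\mathbb S|\ge2^{m-4}$ for every valid predictor with sample size $n$ whose outputs take any of the following forms:*

1. *a partial vector;*
2. *a set $\{y:\mathbb E_{\hat p}[\ell_H(y,\cdot)]\le c\}$, where $\ell_H$ is the Hamming loss and $\hat p$ is a single distribution;*
3. *the maximal set of $\{P_\nu:\nu\in J\}$, where $J$ is a nonempty closed interval.*

*Here $\hat p$, $c$ and $J$ may depend on the data in any way.*

**Remark 1.** The first form includes label-wise rejection, partial abstention and imprecise binary relevance. Theorem 5 and Proposition 8 thus support the preference of [5] for sets of distributions over thresholds. They also qualify it, since the advantage can be lost by replacing E-admissibility with maximality or with a partial vector.

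## 5. Conclusion and discussion

A credal set need not contain the true distribution to yield reliable skeptical predictions. For every loss, it suffices that its radius match the dimension of the ties it contains. For the Hamming loss, this dimension is at most the binary logarithm of the number of predictions. This is why a single procedure can be valid, output-polynomial and close to the best possible size at every parameter.

Our exact results assume a Gaussian estimate with known covariance. For other estimates we proved only asymptotic validity, with $d$ fixed. For the F-measure and Jaccard losses we proved validity, but no bound on size or running time, and Proposition 6 shows that a size bound would have to use their particular structure. We have not tried to optimize the constant $22$, and we leave an empirical study to future work.

## Appendix. Proofs of the results

**Proof of Lemma 1.** A set of $s$ points has affine dimension at most $s-1$, which gives the first claim.

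In the Hamming model, let $I=\{i:\mu_i(\nu)=0\}$. Then $\operatorname{Opt}(\nu)$ is a partial vector abstaining exactly on $I$, and $\tau(\nu)=\operatorname{rank}\{a_i:i\in I\}\le|I|$.

In the ranking model, the optimal rankings sort the margins in decreasing order. If equal margins form groups of sizes $m_1,\dots,m_s$, there are $\prod_jm_j!$ such rankings. The differences of their gradients lie in the span of the vectors $a_i-a_{i'}$ with $i,i'$ in the same group. Hence $\tau(\nu)\le\sum_j(m_j-1)$, and we conclude with $m_j!\ge2^{m_j-1}$. ∎

**Proof of Lemma 2.** Since $\mathcal Y$ is finite, for each $a$ and all sufficiently small $v$ we have
$$\operatorname{Opt}(a+v)=\operatorname*{arg\,min}_{y\in\operatorname{Opt}(a)}\langle g_y,v\rangle\subseteq\operatorname{Opt}(a).\tag{2}$$
The complement of $T_k$ is therefore open.

Let $a\in T_k$ and $\dim W>k$, and put $D=\operatorname{span}\{g_y-g_{y'}:y,y'\in\operatorname{Opt}(a)\}$.

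*Case 1: $W\cap D^\perp$ contains some $v\neq0$.* By (2), $\operatorname{Opt}(a+tv)=\operatorname{Opt}(a)$ for small $|t|$. Membership in $T_k$ depends only on $\operatorname{Opt}$, so the two vectors $\pm tv$ satisfy Definition 3 for small $t>0$.

*Case 2: $W\cap D^\perp=\{0\}$.* Let $\Pi$ be the orthogonal projection on $W$. A vector of $W$ orthogonal to $\Pi D$ lies in $D^\perp$, so $\Pi D=W$. Hence the polytope
$$Q=\operatorname{conv}\{\Pi g_y:y\in\operatorname{Opt}(a)\}$$
has full dimension in $W$. For each facet $F_i$ of $Q$, let $v_i\in W$ be the inner normal whose length is the volume of $F_i$. By the divergence theorem, $\sum_iv_i=0$.

By (2), for small $t>0$, the set $\operatorname{Opt}(a+tv_i)$ consists of the $y\in\operatorname{Opt}(a)$ with $\Pi g_y\in F_i$. These projections include all vertices of $F_i$, so
$$\tau(a+tv_i)\ge\dim F_i=\dim W-1\ge k.$$
Thus $a+tv_i\in T_k$. Scaling all the $v_i$ by a common small factor finishes the proof. ∎

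**Proof of Lemma 3.** The set $U=\{x:\operatorname{dist}(x,T)>r\}$ is open. It therefore suffices to prove $\mathbb Ef(\theta+\xi)\le\Pr(\chi_k>r)$ for every smooth $f:\mathbb R^d\to[0,1]$ with compact support in $U$.

For a positive semidefinite matrix $A$, put $V(a,A)=\mathbb Ef(a+A^{1/2}\xi)$. Writing $f(x)=\int\hat f(\omega)e^{i\langle\omega,x\rangle}d\omega$, with $\hat f$ rapidly decreasing, we get
$$V(a,A)=\int\hat f(\omega)\,e^{i\langle\omega,a\rangle-\omega^\top A\omega/2}\,d\omega.$$
So $V$ is jointly continuous and is smooth in $a$, even when $A$ is singular. If $v$ lies in the range of $A$, then $A-tvv^\top\succeq0$ for small $t\ge0$, and differentiating under the integral gives
$$\frac{d}{dt}\Big|_{t=0^+}V(a,A-tvv^\top)=-\tfrac12\,\partial_v^2V(a,A),\tag{3}$$
where $\partial_v$ is the derivative in $a$ along $v$.

Fix $\eta>0$ and consider
$$H(a,A)=V(a,A)-\eta|a-\theta|^2-2\eta\operatorname{tr}A,\qquad a\in T,\quad0\preceq A\preceq I.$$
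Since $V$ is bounded and $T$ is closed, $H$ attains its maximum at some pair $(a,A)$. We claim that $\operatorname{rank}A\le k$.

Suppose not, and apply Definition 3 at $a$ with $W$ equal to the range of $A$. Each function $t\mapsto H(a+tv_i,A)$ on $[0,1]$ is largest at $t=0$, so $\partial_{v_i}H\le0$. These derivatives sum to zero, hence they all vanish. For $v=v_1$, the second derivative must then be nonpositive, which reads
$$\partial_v^2V(a,A)\le2\eta|v|^2.$$
With (3), this gives
$$\frac{d}{dt}\Big|_{t=0^+}H(a,A-tvv^\top)=-\tfrac12\partial_v^2V(a,A)+2\eta|v|^2\ge\eta|v|^2>0.$$
This contradicts the choice of $(a,A)$, and proves the claim.

Now $a\in T$, and $A$ has at most $k$ nonzero eigenvalues, each at most one. Hence
$$V(a,A)\le\Pr(|A^{1/2}\xi|>r)\le\Pr(\chi_k>r).$$
Finally,
$$\mathbb Ef(\theta+\xi)-2\eta d=H(\theta,I)\le H(a,A)\le V(a,A),$$
and we let $\eta\to0$. ∎

**Proof of Theorem 1.** By rescaling, assume $n=1$. If $B_r$ meets the first part of (1), then $\operatorname{Opt}(\theta)\subseteq\hat{\mathbb Y}^E_r$. If it meets the second, then $\hat\tau_r\ge k$. The event in the theorem thus implies $\operatorname{dist}(\hat\theta,T_k)>r$. Since $\theta\in T_k$, Lemmas 2 and 3 give the bound.

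In the stated Hamming model, $\operatorname{Opt}(0)=\{0,1\}^k$, and $\hat\tau_r<k$ exactly when $|\hat\theta|>r$. In that case $B_r$ also misses an orthant opposite to $\hat\theta$, whose nearest point is the origin. The event is therefore $\{|\hat\theta|>r\}$. ∎

**Proof of Corollaries 2 and 3.** By Lemma 1, either size condition in Corollary 2 implies $\hat\tau_r<k$. A prediction missed by $\mathbb S$ is also missed by $\hat{\mathbb Y}^E_r$, so Theorem 1 applies.

For Corollary 3, the bound $\hat\tau_r\le d$ gives $K\le d+1$. By Theorem 1, the probability of stopping with $K=k$ and missing an optimal prediction is at most $\alpha/(k(k+1))$. These bounds sum to at most $\alpha$. ∎

**Proof of Proposition 4.** Assume $\Sigma=I$. Let $\xi_n=\sqrt n(\hat\theta_n-\theta)$, and let $\lambda_n^2$ be the least eigenvalue of $\hat\Sigma_n$. The sets $T'_k=\sqrt n(T_k-\theta)$ are $k$-balanced and contain the origin. Since $B_r$ contains the Euclidean ball of radius $\lambda_nr/\sqrt n$ around $\hat\theta_n$, a failure implies $\operatorname{dist}(\xi_n,T'_k)>\lambda_nq_k$ for some $k\le d+1$.

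By Skorokhod's representation, we may assume that $(\xi_n,\lambda_n)\to(\xi,1)$ almost surely, with $\xi$ standard Gaussian. Fix $0<\eta<q_1$. The event
$$|\xi_n-\xi|+|1-\lambda_n|\,q_{d+1}\le\eta$$
does not depend on the scores, and its probability tends to one. On this event, a failure implies $\operatorname{dist}(\xi,T'_k)>q_k-\eta$ for some $k\le d+1$. By Lemma 3, the upper limit is at most $\sum_{k\le d+1}\Pr(\chi_k>q_k-\eta)$. Let $\eta\to0$. ∎

**Proof of Lemma 4.** We have $\mathbb E_\theta|\mathbb S|=\sum_y\Pr_\theta(y\in\mathbb S)$, and validity constrains each $y$ separately. If $C_y$ is empty, we never include $y$. If $\delta_y=0$, the least possible inclusion probability is $1-\alpha=\Phi(z)$, attained by a coin toss.

Otherwise, let $\nu_y$ be the projection of $\theta$ on the polyhedron $C_y$, and let $u_y=(\nu_y-\theta)/\delta_y$. By convexity,
$$C_y\subseteq\{\nu:\langle u_y,\nu-\theta\rangle\ge\delta_y\}.\tag{4}$$
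Include $y$ when $\sqrt n\langle u_y,\hat\theta-\nu_y\rangle\ge-z$. By (4) this rule is valid, and under $\theta$ it includes $y$ with probability $\Phi(z-\sqrt n\delta_y)$. By the Neyman–Pearson lemma, no rule that is valid at $\nu_y$ does better. ∎

**Proof of Theorem 5.** Discard the predictions with $C_y$ empty. Write $t_+=\max(t,0)$, and put
$$N=|\hat{\mathbb Y}|,\qquad D_y=\sqrt{n'}\operatorname{dist}(\hat\theta,C_y),\qquad w=\sqrt{2\ln(1/\alpha)}.$$

*Step 1: a lower bound on the benchmark.* For $t\ge0$, a union bound over two coordinates gives $e^{-t^2}=\Pr(\chi_2^2>2t^2)\le4\Phi(-t)$. By Lemma 4,
$$\sum_y\exp\big(-(\sqrt n\delta_y-z)_+^2\big)\le4N^*_n(\theta).\tag{5}$$
Taking $t=z$ also gives $w^2\le2z^2+2\ln4$. Since $\alpha\le\frac14$ implies $z\ge\frac23$, we obtain $w\le3z$.

*Step 2: the radius is controlled by the output.* If $K>1$, the algorithm did not stop at $K-1$, so $\hat\tau_{q_K}\ge\hat\tau_{q_{K-1}}\ge K-1$. The doubling property gives $N\ge2^{K-1}$, which also holds when $K=1$.

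Gaussian concentration gives $\Pr(\chi_k>\sqrt k+t)\le e^{-t^2/2}$. As $\ln(k(k+1))\le k$, it follows that $q_k\le(1+\sqrt2)\sqrt k+w$. Every $y\in\hat{\mathbb Y}$ has $D_y\le q_K$, and therefore
$$(D_y-w)_+^2\le6K\le6\log_2(2N)\le9\ln(2N).$$
Put $p=1+\varepsilon$, $b=\varepsilon/9$ and
$$Z=\sum_y\exp\Big(-\frac bp(D_y-w)_+^2\Big).$$
Keeping only the terms with $y\in\hat{\mathbb Y}$ gives $Z\ge N(2N)^{-\varepsilon/p}$, that is,
$$2N\le(2Z)^p.\tag{6}$$

*Step 3: the $p$-th moment of $Z$.* Let $h_y=(\sqrt{n'}\delta_y-w)_+$. We claim that
$$\mathbb E\exp\big(-b(D_y-w)_+^2\big)\le\exp\Big(-\frac{b\,h_y^2}{1+2b}\Big).\tag{7}$$
This is trivial if $h_y=0$. Otherwise, (4) gives $D_y-w\ge h_y-\zeta$, where $\zeta=\sqrt{n'}\langle u_y,\hat\theta-\theta\rangle$ is standard normal. For $s\ge0$ and every real $t$, we have $t_+^2\ge2st-s^2$. The left side of (7) is thus at most
$$\mathbb E\exp\big(-2bs(h_y-\zeta)+bs^2\big)=\exp\big(-2bsh_y+b(1+2b)s^2\big).$$
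Choosing $s=h_y/(1+2b)$ proves (7).

Next,
$$\frac b{p(1+2b)}=\frac\varepsilon{(1+\varepsilon)(9+2\varepsilon)}\ge\frac\varepsilon{22}.$$
Since $n'\ge22n/\varepsilon$ and $w\le3z$, we also have $\frac\varepsilon{22}h_y^2\ge(\sqrt n\delta_y-z)_+^2$. The triangle inequality in $L^p$, followed by (7) and (5), yields
$$(\mathbb EZ^p)^{1/p}\le\sum_y\exp\Big(-\frac\varepsilon{22}h_y^2\Big)\le4N^*_n(\theta).$$
Taking expectations in (6) finishes the proof. ∎

**Proof of Proposition 6.** Let $\rho^2=1/(2C\sqrt d)$, and draw $\theta$ uniformly from $\{-\rho,\rho\}^d$. With sample size $C$, the $\chi^2$-divergence of the resulting law of $\hat\theta$ from its law under $\theta=0$ is
$$\cosh(C\rho^2)^d-1\le e^{1/8}-1.$$
The total variation distance is at most half the square root of this, hence less than $\frac14$. A valid $\mathbb S$ therefore contains each element of $\operatorname{Opt}(0)$ with probability at least $1-\alpha-\frac14\ge\frac12$ under the mixture. So some $\theta\in\{-\rho,\rho\}^d$ satisfies
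$$\mathbb E_\theta|\mathbb S|\ge\tfrac12|\operatorname{Opt}(0)|.$$

For the first claim, $|\operatorname{Opt}(0)|=2^d$. At each such $\theta$, Lemma 4 gives $N^*_1(\theta)=2^d\,\mathbb E\Phi(z-\rho\sqrt B)$, where $B$ is binomial with parameters $d$ and $\frac12$. Since $\rho^2B\to\infty$ in probability, this is $o(2^d)$.

For the second claim, take the $2d$ scores $\pm\nu_i$, together with $M=\lfloor1/\Phi(z-\rho\sqrt d)\rfloor$ predictions of score zero. The latter are optimal only at $\nu=0$, so $N^*_1(\theta)\le2d+1$ by Lemma 4. On the other hand, $|\operatorname{Opt}(0)|\ge M\ge2e^{\sqrt d/(5C)}$ for large $d$. ∎

**Proof of Proposition 7.** For $\mathbb Y\subseteq\{0,1\}^m$, let $\operatorname{st}(\mathbb Y)$ be the family of label sets $I$ such that $\mathbb Y$ contains a partial vector abstaining exactly on $I$. We use the known inequality $|\operatorname{st}(\mathbb Y)|\le|\mathbb Y|$ [4]; see also [15] for the orthants met by a convex set. We recall its proof, by induction on $m$. Split $\mathbb Y$ into $\mathbb Y_0,\mathbb Y_1\subseteq\{0,1\}^{m-1}$ according to the last label. A member $I$ of $\operatorname{st}(\mathbb Y)$ that avoids $m$ lies in $\operatorname{st}(\mathbb Y_0)\cup\operatorname{st}(\mathbb Y_1)$. If it contains $m$, then $I\setminus\{m\}$ lies in their intersection. Hence $|\operatorname{st}(\mathbb Y)|\le|\operatorname{st}(\mathbb Y_0)|+|\operatorname{st}(\mathbb Y_1)|$.

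Let $\mathcal F_r$ be the family of sets $I$ such that $\{\nu:\mu_i(\nu)=0\text{ for all }i\in I\}$ meets $B_r$. It is closed under taking subsets, and it is contained in $\operatorname{st}(\hat{\mathbb Y}^E_r)$. Starting from the empty set and adding one label at a time, we can list it with at most $m|\hat{\mathbb Y}^E_r|$ distance computations. Then $\hat\tau_r$ is the largest rank of $\{a_i:i\in I\}$ over $I\in\mathcal F_r$. There are at most $m+1$ rounds, and $\hat{\mathbb Y}^E_{q_k}\subseteq\hat{\mathbb Y}$ in each. The loop thus uses at most $m(m+1)|\hat{\mathbb Y}|$ computations.

Finally, a prefix $(y_1,\dots,y_j)$ extends to an element of $\hat{\mathbb Y}$ exactly when the polyhedron $\{\nu:(2y_i-1)\mu_i(\nu)\ge0\text{ for all }i\le j\}$ meets $B_{q_K}$. A depth-first search over prefixes lists $\hat{\mathbb Y}$ with at most $2m|\hat{\mathbb Y}|$ further computations. ∎

**Proof of Proposition 8.** Let $h=1/(4\sqrt n)$ and $\eta=2^{-m-2}$, and define
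$$\mu_1(\nu)=\eta(\nu+h),\qquad\mu_2(\nu)=\eta(\nu-h),\qquad\mu_i(\nu)=2^{-i}(\nu-\eta h/i)\quad(i\ge3).$$
Let $P_\nu(Y_i=1)$ be $(1+\mu_i(\nu))/2$, truncated to $[0,1]$. The margins vanish at $m$ distinct points, so only $m+1$ vectors are optimal for some $\nu$. This proves the claim on Algorithm 1.

The all-ones vector $\mathbf 1$ is optimal at $h$, and the all-zeros vector $\mathbf 0$ is optimal at $-h$. The laws of $\hat\theta$ under $\pm h$ are within total variation distance $h\sqrt n/2=\frac18$ of its law under $0$. Any valid $\mathbb S$ therefore satisfies
$$\Pr\nolimits_0(\mathbf 0\in\mathbb S\text{ and }\mathbf 1\in\mathbb S)\ge1-2\alpha-\tfrac14\ge\tfrac14.$$
It remains to show that $|\mathbb S|\ge2^{m-2}$ on this event.

1. A partial vector containing $\mathbf 0$ and $\mathbf 1$ is the whole cube.

2. The expected Hamming losses of two complementary vectors sum to $m$. Hence $c\ge m/2$, and $\mathbb S$ contains at least one vector of each complementary pair.

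3. If $\sup J<h$, changing the second label of $\mathbf 1$ gives a vector that dominates it. So $\sup J\ge h$. Likewise $\inf J\le-h$, and thus $\pm h\in J$. If $y'$ dominates $y$, then $x=y'-y$ must satisfy $\sum_ix_i\mu_i(\nu)>0$ at both $\nu=h$ and $\nu=-h$. At these two points, the sum differs from $\nu\sum_{i\ge3}x_i2^{-i}$ by at most $3\eta h<2^{-m}h$. If some $x_i$ with $i\ge3$ is nonzero, then $|\sum_{i\ge3}x_i2^{-i}|\ge2^{-m}$, so the sum is negative at one of the two points. Dominance can therefore only relate vectors that agree on labels $3,\dots,m$. Each of these $2^{m-2}$ classes contains a maximal vector. ∎
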